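\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\bb}{\bar\beta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Audit the Portfolio: When Commitment Overtakes Perfect Judgment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Lu, and Yang (2026) show that a sufficiently informed peer reviewer serves investors better than an uninformed inspector who can commit. Their auditor has one client. We determine how far the result extends when she has $n$ independent clients and verification takes place in one round, after all her opinions are public. We retain their quadratic costs, parameter range, truthful opinions, and pure-strategy equilibrium. Their result holds for all parameter values if and only if $n\le3$. With four clients, an inspector who only checks whether any opinion was qualified can outperform a perfectly informed reviewer. Their companion result on audit risk can fail with two clients. We also determine the gain from optimal commitment up to an absolute constant for every portfolio size and all parameter values, find its exact limit, and characterize the parameters at which perfect judgment remains superior at every size.
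\end{abstract}

\section{Introduction}

Audit oversight is exercised over audit firms, and an audit firm has many clients. An overseer who is deciding how closely to examine one clean opinion can therefore look at the other opinions the firm has issued. This is true of the profession's peer reviewers and of the inspectors of the Public Company Accounting Oversight Board (PCAOB). Whether it matters equally to both is less clear.

\citet{gly}, hereafter GLY, compare the two institutions in a model with a single engagement. The peer reviewer has a private signal about audit failure but chooses verification after the audit. The inspector has no signal but commits beforehand. Their main result is that investors prefer peer review exactly when the signal's informativeness exceeds an interior threshold. In particular, enough expertise always makes up for the inability to commit.

We ask how many engagements this conclusion can accommodate. We give the auditor $n$ independent copies of the GLY engagement and let both overseers see all $n$ opinions. In a pure-strategy equilibrium the reviewer ignores the other opinions, because they say nothing about the engagement in front of him. The inspector can promise to use them. If a qualified opinion on one client reduces scrutiny of the rest, each unit of verification rewards effort on every engagement.

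Our first result locates the boundary exactly. Let $l\in(0,1)$ and $i\in(0,1)$ be GLY's audit and verification incentives. Their threshold result holds for every $i$ if and only if
\[
n\le \frac{4\left(\sqrt{2+2l}-1\right)}{l}-1.
\]
The right side decreases to $3$ as $l$ approaches one. Thus the result extends in full to three engagements and no further. The positive half rests on a lower bound on verification spending that applies to every commitment, including those that treat clients differently. The negative half uses a simple rule: verify only if all opinions are clean. We also show that GLY's threshold result for audit risk can fail with two engagements.

Our second result shows what scale cannot achieve. The value of commitment converges to the solution of a two-variable program. When $l\ge1/3$, this limit exceeds the value of perfect judgment for every $i$. When $l$ is small, it does so only for $i$ below approximately $4\sqrt l$. For larger $i$, GLY's conclusion holds at every portfolio size.

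Our third result covers all the sizes in between. The inspector's gain from influencing audit effort is, up to an absolute constant,
\[
\min\left\{iln(1+ln),\; l\sqrt{in},\; \sqrt l\right\}.
\]
Rules that only count qualified opinions attain this order.

\subsection{Related Literature}

The closest work is GLY, whose model and single-engagement results we use. Our examples do not contradict their propositions, which concern $n=1$. \citet{deangelo} connects auditor size with audit quality through the rents that a large auditor stands to lose on other clients. There are no such rents here, and size works through the oversight policy.

The idea that linking tasks strengthens incentives is well established. It appears in \citet{diamond} and, under limited liability, in \citet{laux}. \citet{bond} study cutoff contracts and the agent's allocation of effort across tasks, and \citet{saig} study the value of bundling in multitask contracts. In enforcement, \citet{harrington} links inspections to past conduct, while \citet{heyes} let a regulator trade tolerance in one domain for compliance in another. Our construction for large portfolios is a statistical review in the spirit of \citet{radner}, and one of our bounds adapts the covariance argument behind the Cram\'er--Rao inequality.

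We contribute sharp bounds on what linking is worth relative to private information. The instrument here differs from a wage. Verification has a convex cost, is useful in itself, and hurts the auditor only on engagements where she has failed.

Section \ref{s:model} sets out the model and Section \ref{s:eq} analyzes each regime. Section \ref{s:main} compares payoffs, and Section \ref{s:risk} compares audit risk. Section \ref{s:cs} studies portfolio size and draws empirical implications. Section \ref{s:con} concludes. Proofs are in the Appendix.

\section{Model Set-Up}\label{s:model}

An auditor (she) has $n$ engagements. Client $j$ has a project that costs $I$ and pays $X>2I$ if its state $\theta_j$ is good ($G$) and zero if it is bad ($B$). The two states are equally likely. The auditor privately chooses efforts $\beta_j\in[0,1]$ at total cost $\sum_j k\beta_j^2/2$. A good project always receives a clean opinion, $r_j=g$. A bad project receives a qualified opinion, $r_j=b$, with probability $\beta_j$, and a clean opinion otherwise. Opinions are truthful. Given efforts, engagements are independent.

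A stakeholder (he) receives the net payoffs of the projects that are undertaken. He can verify a clean opinion with intensity $a_j\in[0,1]$ at cost $ca_j^2/2$, which reveals the state with probability $a_j$.\footnote{GLY require $a_j<1$. Including the endpoint ensures that an optimal policy exists. Our upper bounds allow it, and none of our constructions uses it.} A project goes ahead unless its opinion is qualified or verification shows it to be bad. In the latter case the auditor loses $L$. As in GLY,
\[
l\equiv L/k\in(0,1),\qquad i\equiv I/c\in(0,1).
\]

In the \textbf{Judgment Regime (Regime J)}, the stakeholder has a private signal $s_j$ about each $\theta_j$, independent of everything else given $\theta_j$. Signals have finite support and are drawn from GLY's family $\{\pi_q\}_{q\in[0,1]}$. The family is continuous and strictly increasing in the Blackwell order, with $\pi_0$ uninformative and $\pi_1$ perfect. The timing is:
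\begin{itemize}
\item The auditor chooses all efforts, and the opinions are issued.
\item The stakeholder sees all opinions and signals and chooses all $a_j$.
\end{itemize}
Following GLY, he applies Bayes' rule under a fixed conjecture about effort, and the conjecture is correct in equilibrium.

In the \textbf{Commitment Regime (Regime C)}, he has no signals. The timing is:
\begin{itemize}
\item The stakeholder announces a \emph{policy}. For each $j$, it gives the intensity $a_j(r_{-j})$ applied to a clean opinion as a function of the other opinions.
\item The auditor chooses all efforts, and the opinions are issued.
\item The policy is carried out.
\end{itemize}
The auditor breaks ties in the stakeholder's favor, although our constructions work for every best response. For $n=1$, both regimes are those of GLY.

Write $\avg{z_j}=\frac1n\sum_j z_j$, $\bb=\avg{\beta_j}$, and $x_j=1-\beta_j$. We express the stakeholder's expected payoff per engagement as $X/2-I+(I/2)V$ and call $V$ the \emph{value of oversight}.

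\section{Equilibrium}\label{s:eq}
\subsection{Judgment Regime}

We use the following facts for $n=1$ (GLY, Propositions 1 and 2, Lemma 1, and their proofs). The equilibrium is unique. The expected verification of an audit failure, $\bar a(q)$, is continuous and strictly increasing in $q$. Effort and value are
\begin{equation}\label{eq:J}
\beta_J(q)=\frac l2\bar a(q),\qquad V_J(q)=1-\bigl(1-\beta_J(q)\bigr)\Bigl(1-\frac{\bar a(q)}2\Bigr).
\end{equation}
At the extremes, $\bar a(0)=i\frac{1-\beta_J(0)}{2-\beta_J(0)}$ and $\bar a(1)=i$, so
\begin{equation}\label{eq:J1}
V_J(1)=\frac i2\Bigl(1+l-\frac{il}2\Bigr).
\end{equation}
Finally, $V_J(0)$ is strictly below the value of Regime C.

\begin{lemma}\label{l:J}
\begin{enumerate}
\item For every $n$, the unique equilibrium of Regime J repeats the single-engagement equilibrium and has value $V_J(q)$.
\item Suppose the auditor may randomize, and the stakeholder's beliefs are always derived from some distribution over efforts. If $n(n-1)il<4$, she does not randomize in equilibrium. For every $n$, her expected average effort is at most $il$ in any equilibrium.
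\end{enumerate}
\end{lemma}

Part 1 says that judgment gains nothing from scale. Part 2 shows that randomization, which could make the other opinions informative, cannot raise expected effort above twice its level under a perfect signal. We use the equilibrium of Part 1 from now on.

\subsection{Commitment Regime}

Let $A_j=E[a_j]$, which depends only on $\beta_{-j}$. The value of a policy is $V=D-S$, where
\begin{equation}\label{eq:DS}
D=\avg{\beta_j+x_jA_j},\qquad S=\frac1{2i}\avg{(2-\beta_j)E[a_j^2]}.
\end{equation}
Here $D$ is the share of bad projects that are stopped, and $S$ is verification spending per engagement in units of $I/2$. The auditor minimizes her expected cost, which in units of $k/2$ is
\begin{equation}\label{eq:cost}
\sum_j\left(lx_jA_j+\beta_j^2\right).
\end{equation}
Let $A_j^{mg}$ and $A_j^{mb}$ be the expectations of $a_j$ when $r_m$ is set to $g$ and to $b$. Since $\Pr(r_m=b)=\beta_m/2$, minimizing over one coordinate shows that every best response satisfies
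\begin{equation}\label{eq:T}
\beta_m=\min\{1,\max\{0,T_m\}\},\qquad
T_m=\frac l2A_m+\frac l4\sum_{j\ne m}x_j\left(A_j^{mg}-A_j^{mb}\right).
\end{equation}
The first term of $T_m$ is the deterrence effect in GLY. The second is a \emph{portfolio effect}: finding a misstatement at client $m$ changes the auditor's exposure on her other clients. Her problem need not be convex, so we use \eqref{eq:T} as a necessary condition and do not assume that her efforts are equal.

Let $V_n$ be the value of an optimal policy. One exists because the set of policies paired with best responses is compact. Randomized policies cannot do better. A lottery resolved publicly before the audit averages over policies, and any other lottery can be replaced by its mean given the opinions, which preserves incentives and weakly lowers spending. Define
\[
\kappa=\frac{l(n+1)}4,\qquad \tau^2=\avg{E\left[(a_j-i/2)^2\right]}.
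\]

\begin{lemma}\label{l:C}
Every policy and best response satisfy the following.
\begin{enumerate}
\item Let $H=(1-\bb)(1+\kappa)^2+\bb l\kappa$. Then $S\ge D^2/(iH)$, and hence
$V\le iH/4\le i(1+\kappa)^2/4$.
\item $\frac38\bb-\tau^2/i\;\le\; V-i/4\;\le\;\bb-\tau^2/(2i)$.
\item $\avg{lx_jA_j+\beta_j^2}\le l-l^2/4$.
\end{enumerate}
\end{lemma}

Part 1 is a lower bound on what an uninformed stakeholder must spend to stop a given share of bad projects. For Part 2, note that if the auditor never exerted effort, he would choose $a_j=i/2$ and obtain $i/4$. His gain over that benchmark is roughly the effort he induces less the cost of departing from $i/2$. Part 3 says that the auditor never bears a higher cost than she would under complete verification.

\section{Main Results}\label{s:main}

We say that the \emph{threshold result holds} if there is $q^\dagger\in(0,1)$ such that $V_J(q)>V_n$ exactly when $q>q^\dagger$. GLY's Proposition 4 states that it always holds for $n=1$. The stakeholder can treat engagements separately, so $V_n\ge V_1>V_J(0)$. Since $V_J$ is continuous and strictly increasing, the threshold result holds if and only if $V_n<V_J(1)$.

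\begin{proposition}\label{p:main}
Let $\bar n(l)=4(\sqrt{2+2l}-1)/l-1$.
\begin{enumerate}
\item If $n\le\bar n(l)$, the threshold result holds for every $i\in(0,1)$.
\item If $n>\bar n(l)$, then for all sufficiently small $i$ the stakeholder strictly prefers Regime C at every $q\in[0,1]$.
\end{enumerate}
In particular, the threshold result holds for all $(i,l)\in(0,1)^2$ if and only if $n\le3$.
\end{proposition}

To see where the boundary comes from, consider the \emph{all-clean rule}. It verifies every engagement with intensity $\alpha$ if no opinion is qualified, and verifies nothing otherwise. When effort is low, a qualified opinion removes the auditor's exposure on that engagement and on about $(n-1)/2$ failures elsewhere. Effort is therefore close to $\kappa\alpha$, and the value is close to $(1+\kappa)\alpha-\alpha^2/i$. The best $\alpha$ gives approximately $i(1+\kappa)^2/4$, which matches the bound in Lemma \ref{l:C}. Perfect judgment gives approximately $i(1+l)/2$. The two expressions coincide at $n=\bar n(l)$. Part 1 shows that no policy and no larger value of $i$ can move this boundary.

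Four engagements are enough for Part 2 whenever $l>4(\sqrt{26}-1)/25\approx0.656$. For a concrete example, take $n=4$, $l=0.9$, $i=0.05$, and the all-clean rule with $\alpha=1/20.5335$. Since $\alpha<i$ and $n(n-1)il<4$, the proof of Lemma \ref{l:J} shows that the auditor's problem is strictly convex. Its solution is $\beta_j=0.05$ for all $j$, because at that point
\[
T_m=0.45\,\alpha\left(0.975^3+1.5\times0.95\times0.975^2\right)=0.05.
\]
The value of the rule is
\[
V=0.05+0.975^3\alpha\,(0.95-19.5\alpha)>0.05>0.0469375=V_J(1).
\]

We next ask whether a large enough portfolio always overturns the threshold result. Define $f(\beta,A)=\beta+(1-\beta)A-(2-\beta)A^2/(2i)$ and
\begin{equation}\label{eq:prog}
V_\infty=\max_{\beta,A\in[0,1]}f(\beta,A)\quad\text{subject to}\quad l(1-\beta)A+\beta^2\le l-\frac{l^2}4.
\end{equation}

\begin{proposition}\label{p:limit}
\begin{enumerate}
\item Program \eqref{eq:prog} has a unique solution $(\beta^*,A^*)$. Moreover, $V_n<V_\infty$ for every $n$, and $V_n\to V_\infty$.
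\item There is a cutoff $i^*(l)\in(0,1]$ with the following property. If $i<i^*(l)$, then for all sufficiently large $n$ the stakeholder strictly prefers Regime C at every $q$. If $i\ge i^*(l)$, the threshold result holds for every $n$.
\item $i^*(l)=1$ for $l\ge1/3$, and $i^*(l)/\sqrt l\to4$ as $l\to0$.
\end{enumerate}
\end{proposition}

In a large portfolio, the share of qualified opinions reveals average effort. The stakeholder can threaten nearly complete verification when that share is too low, and he rarely has to carry out the threat. Its force does not depend on the cost of verification, whereas the reviewer's willingness to verify does. Commitment therefore wins when $i$ is small. The threat is limited by the auditor's option to accept it, which is the constraint in \eqref{eq:prog}. When $l$ is small relative to $i^2$, too little effort can be obtained in this way to offset the reviewer's better targeting.

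\section{Comparison of Audit Risk}\label{s:risk}

Audit risk is the probability per engagement of a failure that goes undetected. It equals $(1-D)/2$ in Regime C and $(1-\beta_J)(1-\bar a)/2$ in Regime J. The latter is smallest at $q=1$, where it equals
\begin{equation}\label{eq:riskJ}
\frac12-\frac{i(2+l)}4+\frac{i^2l}4.
\end{equation}
GLY's Proposition 5 shows that for $n=1$, a sufficiently informative signal always gives Regime J the lower risk.

\begin{proposition}\label{p:risk}
Fix $n$ and $l$. As $i\to0$, audit risk under every optimal policy in Regime C equals
\[
\frac12-\frac{i(1+\kappa)^2}4+O(i^{3/2}).
\]
If $(1+\kappa)^2>2+l$ and $i$ is sufficiently small, Regime C therefore has strictly lower audit risk than Regime J at every $q$. The inequality holds for every $n\ge2$ when $l>4(\sqrt{10}-1)/9\approx0.961$.
\end{proposition}

Thus $n=1$ is the only size at which the audit risk result holds for all parameters. With two or three engagements, $l$ close to one, and $i$ small, the stakeholder prefers a perfectly informed reviewer even though the inspector would let fewer failures through.

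\section{Comparative Statics and Empirical Implications}\label{s:cs}

The next proposition describes how the value of commitment depends on portfolio size, without taking limits in any parameter. We have not tried to optimize the constant.

\begin{proposition}\label{p:scale}
Let $\Gamma=\min\{iln(1+ln),\,l\sqrt{in},\,\sqrt l\}$. For all $n\ge1$ and $i,l\in(0,1)$,
\[
10^{-5}\,\Gamma\le V_n-\frac i4\le\Gamma.
\]
The lower bound is attained by a \emph{shortfall rule} $a_j=a_0+\delta\max\{M-N,0\}$, where $N$ is the number of qualified opinions.
\end{proposition}

When $i\le l$, the gain passes through four ranges. Its order is $iln$ up to $n=1/l$, where the stakeholder rewards a qualified opinion by waiving verification that he would have carried out anyway. Its order is $il^2n^2$ up to $n=(il^2)^{-1/3}$, where he adds verification in order to have more to waive. Its order is $l\sqrt{in}$ up to $n=1/(il)$, where several qualified opinions are expected and sampling noise makes incentives costly. Beyond that size its order is $\sqrt l$. Returns to scale in commitment are thus increasing over one range and decreasing over the next.

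\begin{corollary}\label{c:size}
The threshold result can fail only if $n>\max\{1/l,\,i/(16l^2)\}$. Conversely, there is an absolute constant $K$ such that it fails whenever $i\le\sqrt l/K$ and $n\ge K(1/l+i/l^2)$.
\end{corollary}

\subsection*{Empirical Implications}

\citet{khurana} report that the benefits of PCAOB inspection are concentrated among Big 4 auditors. GLY relate such heterogeneity to differences in $i$ and $l$. Our results provide another channel, since the ranking of the regimes can change with the number of clients while both incentives stay fixed.

Portfolio size also changes what verification data should look like. With one engagement, GLY find that the inspector verifies more than an uninformed reviewer (their Lemma 2), and that his verification increases with $l$ (their Corollary 2). Neither statement carries over to the large-portfolio limit.

\begin{corollary}\label{c:emp}
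Under optimal policies, $\bb\to\beta^*$ and $\avg{A_j}\to A^*$ as $n\to\infty$. For every $q$, we have $\beta^*>\beta_J(q)$ and $A^*<\bar a(q)$. Moreover, $A^*<i/2$ for every $l$, and $A^*\to i/2$ as $l\to0$.
\end{corollary}

An inspector of a large firm obtains more effort than any reviewer while verifying failures less intensively. In this model, light observed verification need not indicate weak oversight.

\section{Conclusions}\label{s:con}

In the GLY model, sufficient expertise compensates for a lack of commitment at all parameter values only when the auditor has at most three clients. Beyond that size, the comparison depends on how much incentive the inspector can draw from the auditor's other opinions. We have determined that amount up to a constant at every size, and exactly in the limit.

The numerical boundaries depend on GLY's quadratic costs, equal prior, and restriction $L<k$. Two further assumptions deserve study. Opinions are truthful, so the auditor cannot obtain leniency by qualifying a sound report. Verification also takes place in one round, and our upper bounds do not cover an inspector who widens his review after finding a failure.

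\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{l:J}}

\textbf{Proof of Part 1}

Under a fixed conjecture, the posterior $\mu_j$ that project $j$ is bad depends only on $(r_j,s_j)$. The stakeholder chooses $a_j=i\mu_j$. The auditor's problem then separates, and the equilibrium conditions for each engagement are those for $n=1$.

\medskip\noindent\textbf{Proof of Part 2}

For any beliefs, $a_j\in[0,i]$. The auditor's cost is \eqref{eq:cost}, with $A_j$ now the expected verification given a failure on engagement $j$. The function $A_j$ is multilinear in $\beta_{-j}$, and raising $\beta_m$ moves probability between two outcomes of engagement $m$ at rate $1/2$. Its first and mixed second derivatives are therefore at most $i/2$ in absolute value. The Hessian of \eqref{eq:cost} has diagonal entries $2$ and other entries at most $nil/2$ in absolute value. If $n(n-1)il<4$, it is positive definite by diagonal dominance, and the best response is unique.

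For the second claim, let $\xi_j$ be the equilibrium expectation of $x_j$ given the opinions and signals of the other engagements. Let $\pi_B$ and $\pi_G$ be the signal distributions in the two states. After a clean opinion and signal $\omega$, the posterior is $\mu(\xi_j,\omega)$, where
\[
\mu(\xi,\omega)=\frac{\xi\pi_B(\omega)}{\xi\pi_B(\omega)+\pi_G(\omega)}.
\]
The expected penalty on engagement $j$, in units of $k/2$, is $il\,E[\psi(\xi_j)]$, where $\psi(\xi)=\xi\sum_\omega\pi_B(\omega)\mu(\xi,\omega)$ and $\psi(0)=0$. Since $\psi'=\sum_\omega\pi_B(2\mu-\mu^2)\le1$, this penalty is at least $il(\psi(1)-E[\beta_j])$. No belief exceeds $\mu(1,\omega)$, so zero effort costs at most $il\psi(1)$ per engagement. Comparing the two costs gives $E\avg{\beta_j^2}\le il\,E[\bb]$. Jensen's inequality then yields $E[\bb]\le il$.

\subsection{Proof of Lemma \ref{l:C}}

\textbf{Proof of Part 1}

Let $W_m=\mathbf 1\{r_m=g\}/(1-\beta_m/2)$. These variables are independent, and for $j\ne m$,
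\begin{equation}\label{eq:W}
E[W_m]=1,\qquad \Var(W_m)=\frac{\beta_m}{2-\beta_m}\le\beta_m,\qquad E[a_jW_m]=A_j^{mg}.
\end{equation}
Since verification is nonnegative, \eqref{eq:T} gives
$\beta_m\le\frac l2A_m+\frac l4\sum_{j\ne m}x_jE[a_jW_m]$.
Summing over $m$ and using \eqref{eq:DS},
\[
D\le\avg{E[a_jY_j]},\qquad Y_j=x_j+\frac l2+\frac{lx_j}4\sum_{m\ne j}W_m.
\]
We have $E[Y_j]=x_j(1+\kappa)+\beta_jl/2$ and $2-\beta_j=2x_j+\beta_j$. Hence
\[
\frac{E[Y_j]^2}{2-\beta_j}\le\frac{x_j(1+\kappa)^2}2+\frac{\beta_jl^2}4,\qquad
\frac{\Var(Y_j)}{2-\beta_j}\le\frac{l^2}{32}\sum_{m\ne j}\beta_m.
\]
The first inequality is Cauchy--Schwarz. The second uses \eqref{eq:W} and $x_j^2/(1+x_j)\le1/2$. Averaging over $j$ gives
\[
\avg{\frac{E[Y_j^2]}{2-\beta_j}}\le\frac{(1-\bb)(1+\kappa)^2}2+\frac{\bb l^2(n+7)}{32}\le\frac H2,
\]
because $n+7\le4(n+1)$. A second application of Cauchy--Schwarz yields
\[
D^2\le\avg{(2-\beta_j)E[a_j^2]}\,\frac H2=iSH.
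\]
Thus $V\le D-D^2/(iH)\le iH/4$. Finally, $l\kappa\le(1+\kappa)^2$ implies $H\le(1+\kappa)^2$.

\medskip\noindent\textbf{Proof of Part 2}

Let $\tau_j^2=E[(a_j-i/2)^2]$. Substituting $E[a_j^2]=\tau_j^2+iA_j-i^2/4$ into \eqref{eq:DS} gives
\begin{equation}\label{eq:id}
V-\frac i4=\avg{\beta_j\Bigl(1-\frac i8-\frac{A_j}2\Bigr)-\frac{(2-\beta_j)\tau_j^2}{2i}}.
\end{equation}
The factor $1-i/8-A_j/2$ lies in $[3/8,1]$, and $2-\beta_j$ lies in $[1,2]$.

\medskip\noindent\textbf{Proof of Part 3}

Choosing $\beta_j=l/2$ for all $j$ costs the auditor at most $l(1-l/2)+l^2/4=l-l^2/4$ per engagement. A best response costs no more.

\subsection{Proof of Proposition \ref{p:main}}

The condition $n\le\bar n(l)$ is equivalent to $(1+\kappa)^2\le2(1+l)$.

\medskip\noindent\textbf{Proof of Part 1}

Consider an optimal policy. If $\bb<il/2$, Part 2 of Lemma \ref{l:C} and \eqref{eq:J1} give
$V_n<i/4+il/2<V_J(1)$.
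Suppose instead that $\bb\ge il/2$. The condition on $n$ implies $\kappa<1$, so Part 1 of Lemma \ref{l:C} gives
\[
V_n\le\frac i4\left[2(1-\bb)(1+l)+\bb l\right]
=\frac i2\Bigl(1+l-\bb-\frac{\bb l}2\Bigr)
<\frac i2\Bigl(1+l-\frac{il}2\Bigr)=V_J(1).
\]

\medskip\noindent\textbf{Proof of Part 2}

Fix any $n$ and $l$, let $i\to0$, and use the all-clean rule with $\alpha=i(1+\kappa)/2$. At any best response, $0\le T_m\le\kappa\alpha$, so all efforts are $O(i)$. It follows that $A_j$ and $A_j^{mg}$ equal $\alpha+O(i^2)$, while $A_j^{mb}=0$. By \eqref{eq:T}, $\beta_m=\kappa\alpha+O(i^2)$. Since $S\le\alpha^2/i$,
\begin{equation}\label{eq:small}
V_n\ge(1+\kappa)\alpha-\frac{\alpha^2}i-O(i^2)=\frac i4(1+\kappa)^2-O(i^2).
\end{equation}
If $(1+\kappa)^2>2(1+l)$, this exceeds $i(1+l)/2>V_J(1)$ for small $i$.

For the last statement, $\sqrt{2+2l}-1$ is concave and positive at zero, so $\bar n$ is strictly decreasing. Its limit as $l\to1$ is $3$.

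\subsection{Proof of Proposition \ref{p:limit}}

We solve the program, show that it bounds $V_n$, construct policies that approach the bound, and then compare it with $V_J(1)$.

\subsubsection*{Step 1: Solve the program}
For $\nu\in[1/2,1/l]$, let
\[
\Lambda_\nu(\beta,A)=f(\beta,A)-\nu\left[l(1-\beta)A+\beta^2-l+l^2/4\right].
\]
Given $\beta$, the unique maximizer is
\begin{equation}\label{eq:A}
A=i(1-\nu l)\frac{1-\beta}{2-\beta}\in[0,i/2).
\end{equation}
Substituting it leaves
\begin{equation}\label{eq:red}
\beta-\nu\beta^2+\frac i2(1-\nu l)^2\frac{(1-\beta)^2}{2-\beta}+\nu\Bigl(l-\frac{l^2}4\Bigr),
\end{equation}
whose second derivative is $-2\nu+i(1-\nu l)^2/(2-\beta)^3<0$. Thus $\Lambda_\nu$ has a unique maximizer on $[0,1]^2$, which is continuous in $\nu$.

At $\nu=1/2$ the maximizer is $(1,0)$, which violates the constraint. At $\nu=1/l$ it is $(l/2,0)$, which satisfies the constraint strictly. At some intermediate $\nu^*$, the maximizer $(\beta^*,A^*)$ satisfies it with equality. Since $f\le\Lambda_{\nu^*}$ on the feasible set, this point uniquely solves \eqref{eq:prog}, and $V_\infty=\max\Lambda_{\nu^*}$. The binding constraint and $A^*<1/2$ give $l/4<(\beta^*)^2<l$. In particular,
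\begin{equation}\label{eq:bstar}
l/2<\beta^*<\sqrt l.
\end{equation}

\subsubsection*{Step 2: Show that $V_n<V_\infty$}
For an optimal policy, Jensen's inequality and Part 3 of Lemma \ref{l:C} give
\begin{equation}\label{eq:chain}
V_n\le\avg{f(\beta_j,A_j)}\le\avg{\Lambda_{\nu^*}(\beta_j,A_j)}\le V_\infty.
\end{equation}
Equality throughout requires $\beta_j=\beta^*$ and $a_j=A^*$ almost surely for all $j$. All opinion profiles then have positive probability, so the policy is constant. But then \eqref{eq:T} gives $\beta_j=lA^*/2$, contradicting \eqref{eq:bstar}.

\subsubsection*{Step 3: Show that $V_n\to V_\infty$}
Fix $\beta^\circ\in(l/2,\beta^*)$. The function $l(1-\beta)A^*+\beta^2$ is strictly increasing for $\beta>l/2$, so we can choose $\hat a\in(A^*,1)$ with
\begin{equation}\label{eq:strict}
l(1-\beta^\circ)A^*+(\beta^\circ)^2<l\hat a-l^2\hat a^2/4.
\end{equation}
Let $N$ be the number of qualified opinions. Verify every clean opinion with intensity $\hat a$ if $N<n\beta^\circ/2$, and with intensity $A^*$ otherwise.

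For each $n$, take any best response and let $p_n=\Pr(N<n\beta^\circ/2)$. Conditional on $r_j=g$, the probability of this event lies in $[p_n,2p_n]$. Consider any subsequence on which $\bb\to\beta_\infty$ and $p_n\to p_\infty$. The variable $N/n$ has mean $\bb/2$ and variance at most $1/(4n)$. We claim that $\beta_\infty\ge\beta^\circ$ and $p_\infty=0$.

If $\beta_\infty<\beta^\circ$, Chebyshev's inequality gives $p_\infty=1$. The auditor's cost per engagement is then asymptotically at least $\min_\beta\{l(1-\beta)\hat a+\beta^2\}=l\hat a-l^2\hat a^2/4$. By \eqref{eq:strict}, a uniform effort slightly above $\beta^\circ$ is cheaper for large $n$, a contradiction.

If $\beta_\infty>\beta^\circ$, Chebyshev's inequality gives $p_\infty=0$.

If $\beta_\infty=\beta^\circ$, consider the deviation to $\beta_j+\varepsilon x_j$ for a fixed $\varepsilon\in(0,1)$. It raises effort cost by at most $2\varepsilon$ per engagement and makes the probability of facing $\hat a$ vanish. The penalty per engagement falls by at least $l(1-\beta^\circ)(\hat a-A^*)p_\infty-o(1)$. Since $\varepsilon$ is arbitrary, optimality requires $p_\infty=0$. This proves the claim.

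The value along the subsequence therefore tends to $f(\beta_\infty,A^*)$, which is at least $f(\beta^\circ,A^*)$ because $f$ is affine and increasing in $\beta$. Letting $\beta^\circ\to\beta^*$ completes Part 1.

\subsubsection*{Step 4: Compare $V_\infty$ with $V_J(1)$}
Fix $l$ and regard \eqref{eq:J1} and \eqref{eq:prog} as functions of $i\in(0,1]$. Since $f$ is nondecreasing in $i$, so is $V_\infty$. For $i<i'\le1$, bound $V_\infty(i')$ by the maximum of \eqref{eq:red} at $i'$, using the multiplier $\nu^*$ that belongs to $i$. The coefficient of $i$ in \eqref{eq:red} is at most $1/4$, so
\[
V_\infty(i')\le V_\infty(i)+(i'-i)/4.
\]
The derivative of $V_J(1)$ with respect to $i$ is at least $1/2$. Thus $V_\infty-V_J(1)$ is continuous and strictly decreasing. It is positive for small $i$, because $V_\infty\ge\sqrt{l-l^2/4}$. Let $i^*(l)$ be its zero in $(0,1)$, or $1$ if there is none. Part 2 now follows from Part 1.

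For $l\ge1/3$, set $i=1$, $A=1/4$, and $\beta=(10+8l)/25$. Then $f=1/2+l/4=V_J(1)$. The slack in the constraint is a concave quadratic in $l$, and it exceeds $0.007$ at both $l=1/3$ and $l=1$. The point is therefore feasible, and $i^*(l)=1$.

Finally, Lemma \ref{l:C} and Part 1 give $V_\infty\le i/4+\sqrt l$, while $V_J(1)>i/2$. Hence $i^*(l)\le4\sqrt l$. Now fix $z\in(0,4)$, put $i=z\sqrt l$, and let $l\to0$. The point $A=i/2$, $\beta=\sqrt{l(1-l/4-i/2)}$ is feasible and has value $(z/4+1+o(1))\sqrt l$. This eventually exceeds $V_J(1)=(z/2+o(1))\sqrt l$, which proves Part 3.

\subsection{Proof of Proposition \ref{p:risk}}

By Part 1 of Lemma \ref{l:C}, an optimal policy satisfies
\[
V_n\le D-\frac{D^2}{i(1+\kappa)^2}=\frac i4(1+\kappa)^2-\frac{\left(D-i(1+\kappa)^2/2\right)^2}{i(1+\kappa)^2}.
\]
Together with \eqref{eq:small}, this gives $D=i(1+\kappa)^2/2+O(i^{3/2})$, which is the stated expansion. The ranking follows from \eqref{eq:riskJ}. For $n=2$, the inequality $(1+\kappa)^2>2+l$ reads $9l^2+8l-16>0$, or $l>4(\sqrt{10}-1)/9$. It continues to hold for larger $n$ because $\kappa$ increases in $n$.

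\subsection{Proof of Proposition \ref{p:scale}}

Write $u=l\sqrt{in}$, so that $\Gamma=\min\{iln+nu^2,u,\sqrt l\}$. We first prove the upper bound and then construct two shortfall rules, one of which attains the lower bound.

\subsubsection*{Step 1: The upper bound}
Since $\kappa\le ln/2$, Part 1 of Lemma \ref{l:C} gives $V-i/4\le i(2\kappa+\kappa^2)/4\le iln(1+ln)$. Let $\rho=\avg{\beta_j^2}^{1/2}\ge\bb$. Parts 2 and 3 give $V-i/4\le\rho\le\sqrt l$.

It remains to show that $V-i/4\le u$. By \eqref{eq:W},
$\Cov(a_j,W_m)=A_j^{mg}-A_j=\frac{\beta_m}2(A_j^{mg}-A_j^{mb})$.
Hence \eqref{eq:T} implies
\[
\beta_m^2\le\beta_mT_m=\frac l2\Bigl[\beta_mA_m+\sum_{j\ne m}x_j\Cov(a_j,W_m)\Bigr].
\]
We have $A_m\le i/2+\tau_m$, $\Var(a_j)\le\tau_j^2$, and $\Var(\sum_{m\ne j}W_m)\le n\rho$. Averaging over $m$ and applying Cauchy--Schwarz gives
\[
\rho^2\le\frac l2\left[\rho\,(i/2+\tau)+\tau\sqrt{n\rho}\right].
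\]
Thus either $\rho\le l(i/2+\tau)$ or $\rho^3\le l^2n\tau^2$. In the first case, Part 2 of Lemma \ref{l:C} gives
\[
V-\frac i4\le\frac{il}2+l\tau-\frac{\tau^2}{2i}\le\frac{il}2+\frac{il^2}2\le u.
\]
In the second, it gives $V-i/4\le\rho-\rho^3/(2u^2)\le u$, since the middle expression is maximized at $\rho=u\sqrt{2/3}$.

\subsubsection*{Step 2: Incentives under a shortfall rule}
Take $a_0\ge0$, $\delta>0$, and an integer $M\ge1$. Fix any best response and let $p=\Pr(N<M)$. Omitting engagements can only lower the count, so $A_m\ge\delta p$ and $A_j^{mg}-A_j^{mb}\ge\delta p$. Therefore $T_m\ge l\delta np(1-\bb)/4$ for every $m$. If $\bb<1$, applying \eqref{eq:T} to the smallest effort yields
\begin{equation}\label{eq:inc}
\bb\ge\frac{l\delta n}4\,p\,(1-\bb).
\end{equation}
This inequality also holds when $\bb=1$.

\subsubsection*{Step 3: A rule that adds verification}
Let $\Gamma_1=\min\{nu^2,u,\sqrt l\}$ and $t=10^{-4}\Gamma_1$. Choose
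\[
a_0=i/2,\qquad M=\lceil nt\rceil,\qquad\delta=\frac{20t}{ln}.
\]
The rule is feasible because $u\le ln$ and $\delta M\le20t/(ln)+20t^2/l<1/2$. Let $\lambda=E[N]=n\bb/2$, and note that $\Var(N)\le\lambda$. We claim that
\begin{equation}\label{eq:claim}
\bb\ge t\qquad\text{and}\qquad\lambda\ge M-\sqrt M.
\end{equation}
If $\bb\ge2t$, then $\lambda\ge nt>M-1$, and both inequalities hold. If $\bb<2t$, then \eqref{eq:inc} gives $2t>5tp(1-\bb)\ge4tp$, so $\Pr(N\ge M)>1/2$. Markov's inequality gives $\lambda>M/2$ and hence $\bb>t$. If also $\lambda<M$, Cantelli's inequality gives $1/2<\lambda/(\lambda+(M-\lambda)^2)$, so $M-\lambda<\sqrt M$. This proves \eqref{eq:claim}.

Let $N_j$ be the count without engagement $j$. Its mean $\lambda_j$ is at least $\lambda-1/2$, and its variance is at most $\lambda_j$. If $\lambda_j\le M$, then
\[
E[(M-N_j)^2]\le M+(\sqrt M+1/2)^2\le4M.
\]
If $\lambda_j>M$, then $\max\{M-N_j,0\}\le(M/\lambda_j)|\lambda_j-N_j|$, and the right side has second moment at most $M$. In both cases $\tau_j^2\le4\delta^2M$. Using $M\le1+nt$,
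\[
\frac{\tau^2}i\le1600\,t\left(\frac t{nu^2}+\frac{t^2}{u^2}\right)<0.17\,t.
\]
Part 2 of Lemma \ref{l:C} now gives $V-i/4\ge t/5=2\times10^{-5}\,\Gamma_1$.

\subsubsection*{Step 4: A rule that waives verification}
Let $\Gamma_2=\min\{iln,u,1/n\}$. Choose
\[
M=1,\qquad\delta=\tfrac12\min\bigl\{i,\sqrt{i/n}\bigr\},\qquad a_0=i/2-\delta.
\]
Then $\tau^2\le\delta^2\Pr(N\ge1)\le\delta^2n\bb/2\le i\bb/8$, so Part 2 of Lemma \ref{l:C} gives $V-i/4\ge\bb/4$. If $\bb\le1/(2n)$, then $p\ge3/4$ and $1-\bb\ge1/2$, and \eqref{eq:inc} gives $\bb\ge\frac3{64}\min\{iln,u\}$. Otherwise $\bb>1/(2n)$. In either case $\bb\ge\frac3{64}\Gamma_2$, and hence $V-i/4\ge\Gamma_2/100$.

\subsubsection*{Step 5: Combine the two rules}
If $nu\ge1$, then $\Gamma_1=\min\{u,\sqrt l\}\ge\Gamma$. If $nu<1$, then $\Gamma_1=\min\{nu^2,\sqrt l\}$ and $\Gamma_2=\min\{iln,u\}$, so $\Gamma_1+\Gamma_2\ge\Gamma$. In both cases $\max\{\Gamma_1,\Gamma_2\}\ge\Gamma/2$. The better of the two rules therefore gains at least $10^{-5}\,\Gamma$.

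\subsection{Proof of Corollary \ref{c:size}}

If $n\le1/l$, then $(1+\kappa)^2\le(5+l)^2/16\le2(1+l)$, and Proposition \ref{p:main} applies. If $n\le i/(16l^2)$, Proposition \ref{p:scale} gives $V_n\le i/2<V_J(1)$. For the converse, take $K=10^{10}$. Each of the three terms in $\Gamma$ is then at least $10^5i$, so $V_n>i>V_J(1)$.

\subsection{Proof of Corollary \ref{c:emp}}

By \eqref{eq:chain} and $V_n\to V_\infty$, the average of the nonnegative terms $V_\infty-\Lambda_{\nu^*}(\beta_j,A_j)$ tends to zero. The continuous function $\Lambda_{\nu^*}$ has a unique maximizer on $[0,1]^2$. The share of engagements outside any neighborhood of $(\beta^*,A^*)$ must therefore vanish, which gives both limits.

By \eqref{eq:J} and \eqref{eq:bstar}, $\beta^*>l/2>\beta_J(q)$. Equation \eqref{eq:A} then gives $A^*<\bar a(0)\le\bar a(q)$ and $A^*<i/2$. Finally, the algebraic identity \eqref{eq:id}, evaluated at constant effort $\beta^*$ and verification $A^*$, gives
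\[
0\le V_\infty-\frac i4\le\beta^*-\frac{(A^*-i/2)^2}{2i}.
\]
Since $\beta^*<\sqrt l$, it follows that $A^*\to i/2$ as $l\to0$.

\end{document}
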